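\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Fourth-Root Law for the Transmissions Saved in Testing a Gaussian Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decomposable Gaussian graphical model is tested by sensors grouped into $K$ clusters, and the fusion center must reproduce the optimum centralized decision. Ordered transmissions are known to save about half of the $K$ transmissions when every cluster could decide reliably by itself. This paper asks how many are certain to be saved when only the error probability $P_e$ of the centralized test is specified. For equal priors, it is shown that the average number saved by ordering is at least of order $\min\{K,K^{3/4}\ln^{1/4}(1/P_e)\}$, uniformly over all decomposable graphs, cluster sizes and covariance matrices. Order $K^{3/4}$ transmissions are thus saved even when the hypotheses are arbitrarily close. If every cluster has two sensors of its own, no protocol can guarantee a larger order, even with free feedback and unlimited message lengths. For every other decomposable graph, the order of the best guarantee is found to within a factor of $\sqrt{\ln K}$. For a test of weak correlations, the leading constant of the savings is computed, and ordering is shown to attain the best constant among all protocols.
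\end{abstract}

\begin{IEEEkeywords}
Covariance matrix testing, distributed detection, Gaussian graphical models, minimax bounds, ordered transmission, weak signals.
\end{IEEEkeywords}

\section{Introduction}

Sensor networks are often deployed because no small group of sensors can detect an event reliably, so that weak evidence must be pooled at a fusion center (FC). Since each report to the FC drains a battery, it is desirable to reach the optimum decision without hearing from everyone. Blum and Sadler \cite{BS} did this for independent observations by sending the log-likelihood ratios (LLRs) in decreasing order of magnitude and stopping once the decision cannot change. The approach was extended to decomposable Gaussian graphical models (GGMs) in \cite{Zhang} for a shift in the mean, and by Chen, Blum, Sadler and Zhang \cite{CBSZ} for covariance matrix testing. In these extensions the $K$ cliques of the graph are the clusters, and each cluster head (CH) reports one term of the LLR.

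The savings proved in these works require strong signals. The general bound in \cite[Theorem 2]{CBSZ} can be written as
\begin{equation}\label{old}
\Big(\Big\lceil \frac K2\Big\rceil-1\Big)\max\Big\{0,\;1-\sum_{k=1}^K\varepsilon_k\Big\},
\end{equation}
where, for equal priors, $\varepsilon_k$ is the probability that the $k$-th local statistic has the wrong sign. It is shown there that (\ref{old}) tends to $\lceil K/2\rceil-1$ when all eigenvalues of all cluster covariance matrices tend to infinity. However, $\varepsilon_k$ is at least the centralized error probability $P_e$, so (\ref{old}) is zero whenever $P_e\ge1/K$. The eigenvalue condition also excludes every test in which only the correlations change. The later bound for change detection in decomposable models \cite{CBS} likewise relies on all local statistics having the correct sign. Other protocols exploit nonnegative statistics \cite{Rawas}, correlated measurements \cite{SM} or feedback \cite{AM}, and the last of these needs only two transmissions in the limit of high signal-to-noise ratio. A single transmission can be asymptotically consistent if the optimum decision is not required \cite{Braca}. To our knowledge, earlier work gives neither a growing lower bound on the savings that holds for every model, nor a matching upper bound that holds for every protocol.

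We ask how many transmissions are certain to be saved when only the graph and the reliability of the centralized test are specified. Reliability is measured by the Bhattacharyya distance $B$ between the hypotheses. Our first contribution is that the algorithm of \cite{CBSZ}, unchanged, always saves at least of order
\[
\min\{K,\;K^{3/4}(1+B)^{1/4}\}
\]
transmissions on average. We also show that $B\to\infty$ alone gives the limiting bound $\lceil K/2\rceil-1$. The second contribution is the order of the best guarantee that any protocol can offer on any given decomposable graph, to within a factor of $\sqrt{\ln K}$. When each cluster has two unshared sensors, this factor is absent and ordering attains the best order. The third contribution is a test of weak correlations for which ordering is asymptotically optimal among all protocols, including the leading constant.

\subsection{Notation and Organization}

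The subvector of $\bx$ indexed by a set $\mathcal A$ is $\bx_{\mathcal A}$. We write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$, and $\E_i$ is expectation under $H_i$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. For $r\in\{4,6\}$, define
\begin{equation}\label{Phi}
\Phi_r(K,B)=\min\{K,\;K^{1-1/r}(1+B)^{1/r}\},
\end{equation}
which is nondecreasing in both arguments.

Section \ref{model} describes the testing problem and the protocols. Section \ref{main} gives the lower bounds for ordering and the limits for all protocols. Section \ref{examples} treats chain and tree structures and gives the exact constant. Section \ref{conclusion} concludes, and the proofs are in the appendices.

\section{Covariance Matrix Testing with Clustered Sensors}\label{model}

\subsection{Decomposable Models and Local Test Statistics}

We use the formulation of \cite{CBSZ}. Let $\cG$ be a decomposable graph on the sensors, with a perfect sequence of maximal cliques $\cC_1,\dots,\cC_K$, where $K\ge2$. The histories are $\mathcal H_k=\cC_1\cup\dots\cup\cC_k$, and the separators are $\cS_k=\mathcal H_{k-1}\cap\cC_k$, with $\cS_1=\emptyset$. For $k\ge2$, let $q(k)<k$ be the first index with $\cS_k\subseteq\cC_{q(k)}$, and put $\cQ_j=\{k:q(k)=j\}$. A sensor is \emph{private} if it belongs to only one cluster, and \emph{shared} otherwise. The hypotheses are
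\begin{equation}\label{test}
H_0:\bx\sim\mathcal N(0,\mathbf I),\qquad H_1:\bx\sim\mathcal N(0,\bS).
\end{equation}
Here $\bS\ne\mathbf I$ is positive definite and Markov with respect to $\cG$, meaning that $(\bS^{-1})_{i,j}=0$ for distinct nonadjacent $i,j$. The priors are $\pi_0,\pi_1>0$, and $\tau=\ln(\pi_0/\pi_1)$.

Let $\ell=\ln(f_1(\bx)/f_0(\bx))$ be the LLR, which is half the statistic $T$ of \cite{CBSZ}. The Bayes test compares $\ell$ with $\tau$. Let $\ell_{\mathcal A}$ be the LLR of $\bx_{\mathcal A}$, with $\ell_\emptyset=0$. The clique--separator factorization \cite{Lauritzen} gives
\begin{equation}\label{local}
\ell=\sum_{k=1}^K\ell_k,\qquad
\ell_k=\ell_{\cC_k}-\alpha_k\ell_{\cS_k}-\sum_{j\in\cQ_k}\beta_j\ell_{\cS_j},
\end{equation}
where $\alpha_1=0$ and $\alpha_k+\beta_k=1$ for $k\ge2$. The $k$-th CH can compute $\ell_k$. We use the weights of \cite{CBSZ}, with the endpoints allowed:
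\begin{equation}\label{weights}
\beta_k=2^{K-k}\gamma,\qquad 0\le\gamma\le\frac1{2^{K-1}-1}.
\end{equation}
Since $\cQ_k\subseteq\{k+1,\dots,K\}$, these weights satisfy
\begin{equation}\label{convex}
\alpha_k,\beta_k\ge0,\qquad \alpha_k+\sum_{j\in\cQ_k}\beta_j\le1,\qquad \beta_k\le2^{2-k}.
\end{equation}

In terms of the eigenvalues $\lambda_i$ of $\bS$, the Bhattacharyya distance is
\begin{equation}\label{Bdef}
B=B(\bS)=-\ln\int\sqrt{f_0f_1}=\frac12\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.
\end{equation}
For equal priors, $\frac14e^{-2B}\le P_e\le\frac12e^{-B}$ \cite{Kailath}. Hence $1+B$ and $\ln(1/P_e)$ agree up to absolute constant factors.

\subsection{Ordered Transmissions and General Protocols}

In the ordering approach \cite{BS,CBSZ}, timers make the local statistics arrive in the order $|\tilde\ell_1|\ge\dots\ge|\tilde\ell_K|$. Ties are resolved by index. The FC halts at the first $m$ for which
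\begin{equation}\label{stop}
\Big|\sum_{i=1}^m\tilde\ell_i-\tau\Big|>(K-m)|\tilde\ell_m|,
\end{equation}
or at $m=K$, and its decision is the Bayes decision.

A general \emph{protocol} maps $\bx$ measurably to a transcript $\Pi(\bx)$, which records all messages and their times. The transcript determines the decision and the set $\cU$ of CHs that never transmit. We require only the following.

\begin{assumption}\label{protocol}
(i) For each transcript $\varpi$ there are sets $A_k(\varpi)$ such that $\Pi(\bx)=\varpi$ if and only if $\bx_{\cC_k}\in A_k(\varpi)$ for all $k$.
(ii) If $\bx$ and $\bx'$ differ only at private sensors of cluster $k$, and CH $k$ is silent for both, then $\Pi(\bx)=\Pi(\bx')$.
(iii) The decision is $H_1$ only if $\ell\ge\tau$, and $H_0$ only if $\ell\le\tau$.
\end{assumption}

Condition (i) is the rectangle property of communication complexity \cite{KN}. Conditions (i) and (ii) hold when each CH acts on its own cluster's data and the public history. They allow timers, inference from silence, overhearing, free feedback and messages of any length. Ordering is one such protocol. Our upper bounds extend to randomized protocols by conditioning on the randomness.

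The number of transmissions saved is $n_s=|\cU|$. We write $K_s=\pi_0\E_0n_s+\pi_1\E_1n_s$ for its average under ordering, and $K_s^*(\bS)$ for the supremum of this average over all protocols.

\section{Guaranteed Savings Using Ordered Transmissions}\label{main}

\subsection{Lower Bounds on the Average Number of Transmissions Saved}

The first theorem places no condition on the strength of the signal.

\begin{theorem}\label{floor}
There is an absolute constant $c>0$ such that, for every decomposable $\cG$, every problem (\ref{test}), all priors and all weights (\ref{weights}),
\begin{equation}\label{floorbound}
K_s\ge c\min\{K,\;K^{3/4}(1+B)^{1/4}\}-1.
\end{equation}
The same holds for testing any two distinct nondegenerate Gaussian laws that are Markov with respect to $\cG$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appfloor}.
\end{IEEEproof}

The last sentence of the theorem covers the mean-shift problem of \cite{Zhang}. It also covers a correlated null hypothesis, for which whitening might alter the graph.

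The exponents can be anticipated as follows. If each local statistic has scale $s\le1$, then $B$ is of order $Ks^2$ and $|\ell|$ is of order $s\sqrt{K(1+B)}$. The $n$ smallest magnitudes should sum to about $n^2s/K$, and they can be left unsent when this sum is below $|\ell|$. The proof must show that enough statistics fall near zero, whatever their dependence and the cluster sizes. Some distributional assumption is needed for this. With equal priors and independent binary observations for which $\ell_k=\pm K^{-1/2}$, rule (\ref{stop}) saves at most the largest absolute value reached by a nearly unbiased $\pm1$ walk of length $K$, whose mean is $O(\sqrt K)$.

When $B$ is large, an explicit bound is available.

\begin{theorem}\label{half}
Under the conditions of Theorem \ref{floor},
\begin{equation}\label{halfbound}
K_s\ge\Big\lceil\frac K2\Big\rceil-1-\frac{K(K+|\tau|)}{B}.
\end{equation}
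\end{theorem}
\begin{IEEEproof}
See Appendix \ref{apphalf}.
\end{IEEEproof}

The limiting bound of \cite[Theorem 3]{CBSZ} assumes that every eigenvalue in every cluster grows. By (\ref{Bdef}) and (\ref{halfbound}), it is enough that one eigenvalue of $\bS$ tends to infinity or to zero.

\subsection{The Best Guarantee over All Protocols}

For equal priors and $B>0$, define
\begin{equation}
\Gamma(\cG,B)=\inf\{K_s^*(\bS):\ \bS\text{ is Markov with respect to }\cG,\ B(\bS)=B\}.
\end{equation}
The protocol may be designed for the particular $\bS$. Divide the clusters into four classes:
\begin{itemize}
\item $K_0$ clusters with no private sensor;
\item $K_1$ clusters consisting of a single isolated sensor;
\item $K_2$ clusters with exactly one private sensor and at least one shared sensor;
\item $K_3$ clusters with at least two private sensors.
\end{itemize}

\begin{theorem}\label{minimax}
Let $\Psi=K_0+\Phi_6(K_1,B)+\Phi_4(K,B)$. There are absolute constants $c,C>0$ such that, for every decomposable $\cG$ and every $B>0$,
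\begin{equation}\label{mm}
c\Psi-1\le\Gamma(\cG,B)\le C\Psi+C\,\Phi_4(K_2,B)\sqrt{\ln(2+K_2)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appmm}.
\end{IEEEproof}

If every cluster has two private sensors, then $\Psi=\Phi_4(K,B)$ and the logarithmic term vanishes. On such graphs, no protocol improves the order of (\ref{floorbound}) at any value of $B$. In particular, as $K\to\infty$, a fixed fraction of the transmissions can be guaranteed to be saved if and only if $B$ is at least proportional to $K$.

Apart from the logarithm, only two features of a graph can improve the guarantee. Clusters without private sensors can be covered by neighbors that send raw data. Isolated sensors can be ordered by their scaled energies, in the spirit of \cite{Rawas}. The $\chi_1^2$ density is unbounded at zero, and this raises the exponent from $3/4$ to $5/6$.

\section{Results for Chain and Tree Structures}\label{examples}

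We now consider the two graph families simulated in \cite{CBSZ}, with equal priors.

\subsection{Transmissions Saved versus the Reliability of the Test}

In the chain of five-sensor clusters with one-sensor separators, each cluster has at least three private sensors. For large $K$, the worst-case savings of ordering and of the best protocol are therefore both of order $\min\{K,K^{3/4}\ln^{1/4}(1/P_e)\}$. In the binary tree of four-sensor clusters, $K_0=K_1=0$, but each nonroot cluster with two children has just one private sensor. There the worst-case savings of ordering are within a factor $O(\sqrt{\ln K})$ of the best possible.

\subsection{Transmissions Saved versus the Number of Clusters}

The constant obtained in the proof of Theorem \ref{floor} is very small. The next theorem gives the true constant in a problem where only correlations distinguish the hypotheses. It applies to the chain.

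\begin{theorem}\label{exact}
Consider decomposable graphs with $K\to\infty$ in which each cluster has at least three private sensors. Fix $b>0$ and let $\rho=\sqrt{8b/(3K)}$. Let $\bS$ have unit diagonal, let three private sensors in each cluster have pairwise correlation $\rho$, and let all other correlations be zero. Then $B(\bS)\to b$ and, for equal priors,
\begin{equation}\label{constant}
\lim_{K\to\infty}\frac{K_s}{K^{3/4}}
=\lim_{K\to\infty}\frac{K_s^*(\bS)}{K^{3/4}}
=\sqrt2\;\E\big|Z+\sqrt{2b}\big|^{1/2},\qquad Z\sim\mathcal N(0,1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appexact}.
\end{IEEEproof}

The constant in (\ref{constant}) is about $1.63$ at $b=1$, where $P_e$ tends to about $0.079$. As $b\to0$ the test becomes no better than a coin toss, yet the constant falls only to about $1.16$. For every fixed $b$, the bound (\ref{old}) is zero once $K$ is large.

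\section{Conclusion}\label{conclusion}

Ordering saves at least of order $\min\{K,K^{3/4}(1+B)^{1/4}\}$ transmissions in every decomposable GGM. This is the best guarantee over all protocols when each cluster has two private sensors, and for a test of weak correlations the leading constant is optimal as well. For general graphs, a gap of at most $\sqrt{\ln K}$ remains between our bounds on the best guarantee. It arises only from nonisolated clusters with exactly one private sensor.

\appendices

\section{Auxiliary Lemmas}

\begin{lemma}\label{det}
Let $1\le n\le K/2$. If some $2n$ local statistics have magnitudes summing to less than $|\ell-\tau|$, then ordering saves at least $n$ transmissions.
\end{lemma}
\begin{IEEEproof}
The $2n$ smallest magnitudes also sum to less than $|\ell-\tau|$. With $m=K-n$,
\[
\Big|\sum_{i\le m}\tilde\ell_i-\tau\Big|\ge|\ell-\tau|-\sum_{i>m}|\tilde\ell_i|
>\sum_{i=m-n+1}^m|\tilde\ell_i|\ge n|\tilde\ell_m|,
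\]
which is (\ref{stop}).
\end{IEEEproof}

\begin{lemma}\label{sign}
For each $k$, $\E_1\ell_k\ge0$ and $\E_1\ell_k^-\le1/e$. The same holds for $-\ell_k$ under $H_0$.
\end{lemma}
\begin{IEEEproof}
By (\ref{convex}), $\ell_k$ is a convex combination of terms $\ell_{\cC_k}-\ell_{\cS}$ with $\cS\subseteq\cC_k$, possibly empty. Each term is a conditional LLR, so $\E_1e^{-(\ell_{\cC_k}-\ell_\cS)}=1$. Convexity gives $\E_1e^{-\ell_k}\le1$. The claims follow from Jensen's inequality and from $y^-\le e^{-y-1}$. The argument under $H_0$ is symmetric.
\end{IEEEproof}

From now on, $p=2^{-8}$ and $c_1=p^3/60$. Part (c) of the next lemma is a dimension-free small-ball lower bound. A related one-sided bound for Gaussian quadratic polynomials appears in \cite[Theorem 5.2]{KSSS}. We give a direct proof using the Gaussian rotation device of Maurey and Pisier \cite{Pisier}.

\begin{lemma}\label{gauss}
Let $P\ne Q$ be nondegenerate Gaussian laws of any dimension and with any means. Let $Y=\ln(dP/dQ)$ and $d=\E_PY$. Then
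\begin{itemize}
\item[(a)] $\E_P|Y|\le d+\sqrt{2d}$;
\item[(b)] $P\big(Y\ge(d+\sqrt d)/16\big)\ge p$;
\item[(c)] if $d\le p$, then $P(|Y|\le u)\ge c_1\min\{1,u/\sqrt d\}$ for all $u>0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $\E_PY^-\le\E_P(e^{-Y}-1)^+$. The right side is the total variation distance, which is at most $\sqrt{d/2}$ by Pinsker's inequality. This proves (a).

After an affine change of variables, $P=\mathcal N(0,\mathbf I)$, and $Q$ has independent coordinates with means $\mu_i$ and variances $1/\omega_i$. With independent standard normal $g_i$,
\begin{gather*}
Y-d=\sum_i\Big[\frac{\omega_i-1}2(g_i^2-1)-\omega_i\mu_ig_i\Big],\\
d=\frac12\sum_i\big[\omega_i-1-\ln\omega_i+\omega_i\mu_i^2\big],\qquad
\sigma^2:=\operatorname{Var}_PY=\sum_i\Big[\frac{(\omega_i-1)^2}2+\omega_i^2\mu_i^2\Big].
\end{gather*}
On $[1/2,2]$ we have $(\omega-1)^2/4\le\omega-1-\ln\omega\le(\omega-1)^2$, and outside this interval $\omega-1-\ln\omega\ge1/16$. Comparing terms gives
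\begin{equation}\label{var}
d\le\sigma^2\le4d\qquad\text{whenever }d<1/32.
\end{equation}
The fourth cumulant of $a(g^2-1)+a'g$ is $48a^2(a^2+a'^2)$, which is at most $12$ times its squared variance. Thus $X=(Y-d)/\sigma$ has $\E X^4\le15$. H\"older's inequality gives $\E|X|\ge15^{-1/2}>1/4$, so
\[
\tfrac18<\E X^+\le\tfrac1{16}+\sqrt{P(X>1/16)}.
\]
The same applies to $-X$. Therefore
\begin{equation}\label{twosided}
P(Y>d+\sigma/16)\ge p,\qquad P(Y<d-\sigma/16)\ge p.
\end{equation}
This proves (b), using (\ref{var}) if $d<1/32$ and $\sqrt d\le6d$ otherwise.

For (c), note that $d\le\sqrt d/16\le\sigma/16$. By (\ref{twosided}), $Y$ takes each sign with probability at least $p$. For independent standard normal vectors $\mathbf g,\mathbf g'$, put
\[
h(\theta)=Y(\mathbf g\cos\theta+\mathbf g'\sin\theta).
\]
Each $h(\theta)$ has the law of $Y$. With probability at least $p^2$ we have $h(0)>0>h(\pi/2)$, so $h$ has a zero. Since $h$ is a trigonometric polynomial of degree at most two, the Cauchy--Schwarz inequality and Parseval's identity give
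\[
\E\max_\theta|h'(\theta)|^2\le\frac{10}{2\pi}\,\E\int_0^{2\pi}(h(\theta)-d)^2\,d\theta=10\sigma^2\le40d.
\]
By Markov's inequality, $\max|h'|\le9\sqrt d/p$ except with probability less than $p^2/2$. Hence, with probability at least $p^2/2$, we have $|h|\le u$ on an arc of length $\min\{2\pi,2pu/(9\sqrt d)\}$. Averaging over $\theta$ gives
\[
P(|Y|\le u)\ge\frac{p^2}2\min\Big\{1,\frac{pu}{9\pi\sqrt d}\Big\},
\]
which proves (c).
\end{IEEEproof}

\section{Proof of Theorem \ref{floor}}\label{appfloor}

We prove the statement for two arbitrary Gaussian laws. Exchanging the hypotheses negates $\tau$ and every $\ell_k$, and leaves $n_s$ unchanged. We may therefore assume $\pi_1\ge1/2$, so that $\tau\le0$. All probabilities and expectations in this appendix are under $H_1$. Put
\[
D=\E\ell,\qquad\Delta=(D+\sqrt D)/16,\qquad\kappa=p^2/16.
\]
Since $e^{-B}=\E e^{-\ell/2}\ge e^{-D/2}$, we have $D\ge2B$. By Lemma \ref{gauss}(b),
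\begin{equation}\label{margin}
\Pr(\ell-\tau\ge\Delta)\ge p.
\end{equation}
By decreasing $c$, we may assume that $K$ exceeds any given absolute constant. It then suffices to show that $n_s\ge\lfloor c\Phi_4(K,D)\rfloor$ with probability at least $p/2$.

\emph{Case 1: $D\ge\kappa K$.} For later use, consider any set $\cK$ of $M$ clusters with $D\ge\kappa M$. Lemma \ref{sign} gives
\[
\E\sum_{k\in\cK}|\ell_k|=\sum_{k\in\cK}(\E\ell_k+2\E\ell_k^-)\le D+M\le2D/\kappa.
\]
With probability at least $1-p/2$, the sum of these magnitudes is at most $4D/(p\kappa)$. For $n=\lfloor p\kappa M/256\rfloor$, the $2n$ smallest of them then sum to at most $D/32<\Delta$. Taking $M=K$ and applying (\ref{margin}) and Lemma \ref{det} settles this case.

\emph{Case 2: $D<\kappa K$.} Let $\cF_k$ be generated by $\bx_{\mathcal H_k}$, with $\cF_0$ trivial, and put $m_k=\ell_{\cC_k}-\ell_{\cS_k}$. By the Markov property, given $\cF_{k-1}$, the variable $m_k$ is the LLR between the two conditional laws of $\bx_{\cC_k\setminus\cS_k}$. Both laws are nondegenerate Gaussian. The variables $d_k=\E[m_k\mid\cF_{k-1}]$ are nonnegative, and $\E\sum_kd_k=D$. Set
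\[
s^2=\frac{16D}{pK}<p,\qquad t=\Big(\frac{1+D}K\Big)^{1/4}\le1,\qquad
\nu=\frac{c_1tK}2=\frac{c_1}2\Phi_4(K,D).
\]
With probability at least $1-p/8$ we have $\sum_kd_k\le8D/p=Ks^2/2$, and then $d_k\le s^2$ for at least $K/2$ indices.

Let $I_k$ be the indicator of $\{|m_k|\le ts\}$, and let $p_k=\E[I_k\mid\cF_{k-1}]$. Lemma \ref{gauss}(c), applied conditionally, gives $p_k\ge c_1t$ whenever $0<d_k\le s^2$. If $d_k=0$, then $p_k=1$. Thus $\Pr(\sum_kp_k\ge\nu)\ge1-p/8$. Also,
\[
\E[e^{-I_k}\mid\cF_{k-1}]=1-(1-e^{-1})p_k\le e^{-p_k/2},
\]
so $\E\exp\sum_k(p_k/2-I_k)\le1$. Markov's inequality now yields
\begin{equation}\label{count}
\Pr\Big(\sum_kI_k<\nu/4\Big)\le p/8+e^{-\nu/4}.
\end{equation}

Next we pass from $m_k$ to $\ell_k$. For $k\ge2$, (\ref{local}) gives $|\ell_k-m_k|\le\sum_{j\ge k}\beta_j|\ell_{\cS_j}|$. The data processing inequality and Lemma \ref{gauss}(a) give $\E|\ell_{\cS_j}|\le32\Delta$. Since $\beta_j\le2^{2-j}$, the mean of $\sum_{k>\sqrt K}|\ell_k-m_k|$ is at most $2^{9-\sqrt K}\Delta$. Hence
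\begin{equation}\label{perturb}
\Pr\Big(\sum_{k>\sqrt K}|\ell_k-m_k|>\Delta/2\Big)\le2^{10-\sqrt K}.
\end{equation}

Because $\nu\ge c_1K^{3/4}/2$, for large $K$ the right sides of (\ref{count}) and (\ref{perturb}) sum to at most $p/2$, and $\sqrt K\le\nu/8$. Put $n=\lfloor\nu/16\rfloor$. Outside the two exceptional events, there are $2n$ indices $k>\sqrt K$ with $I_k=1$. The corresponding magnitudes $|\ell_k|$ sum to at most
\[
\frac{\nu ts}8+\frac\Delta2=4c_1\sqrt{D(1+D)}+\frac\Delta2\le64c_1\Delta+\frac\Delta2<\Delta.
\]
By (\ref{margin}) and Lemma \ref{det}, $n_s\ge n$ with probability at least $p/2$. This completes the proof.

\section{Proof of Theorem \ref{half}}\label{apphalf}

Work under $H_1$. Put $R=\sum_k\ell_k^-$, $A=\sum_k|\ell_k|=\ell+2R$, and $y=K(2R+|\tau|)/(2B)$. On the event $\{\ell\ge B\}$ we have $A\ge B$, so
\[
n:=\lceil K/2-y\rceil-1<\frac K2-y\le\frac{K(\ell-|\tau|)}{2A}.
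\]
If $n\ge1$, the $2n$ smallest magnitudes sum to at most $2nA/K<|\ell-\tau|$, and Lemma \ref{det} gives $n_s\ge n$. If $n\le0$, the inequality $n_s\ge n$ is trivial. Considering $y<1/2$ and $y\ge1/2$ separately shows that $\lceil K/2-y\rceil\ge\lceil K/2\rceil-2y$.

Markov's inequality gives
\[
\Pr(\ell<B)\le e^{B/2}\,\E_1e^{-\ell/2}=e^{-B/2}\le\frac2{eB},
\]
and Lemma \ref{sign} gives $\E_1R\le K/e$. Therefore
\[
\E_1n_s\ge\Big\lceil\frac K2\Big\rceil-1-\frac K{eB}-\frac{K(2K/e+|\tau|)}B.
\]
Since $(2K+1)/e\le K$ for $K\ge2$, this is at least the right side of (\ref{halfbound}). The same argument applies to $-\ell$ under $H_0$, and averaging over the hypotheses completes the proof.

\section{Proof of Theorem \ref{minimax}}\label{appmm}

\subsection{A Bound Valid for Every Protocol}

For a cluster $k$ with private sensors, let $\bz_k$ be their observations and let $\bx_{-k}$ be all other observations. Under a fixed hypothesis, define
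\[
\Lambda_k(u)=\sup_a\Pr(a\le\ell\le a+u\mid\bx_{-k}).
\]
The next lemma says that each silent CH uses up a part $r_k$ of the margin $|\ell-\tau|$.

\begin{lemma}\label{slack}
For every protocol there are random variables $r_k\ge0$, indexed by the clusters with private sensors and equal to zero unless $k\in\cU$, such that almost surely
\begin{equation}\label{slackeq}
\sum_kr_k\le|\ell-\tau|,\qquad
\Pr(k\in\cU,\ r_k\le u\mid\bx_{-k})\le\Lambda_k(u)\quad(u>0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $\bx_{-k}$, let $\mathcal Z_k$ be the set of values of $\bz_k$ for which CH $k$ is silent. By Assumption \ref{protocol}(ii), the transcript, and hence the decision, is constant on $\mathcal Z_k$. If $k\in\cU$ and $\mathcal Z_k$ has positive Lebesgue measure, put
\[
r_k=\begin{cases}
\big(\ell(\bx)-\operatorname*{ess\,inf}_{\bz\in\mathcal Z_k}\ell(\bz,\bx_{-k})\big)^+&\text{if the decision is }H_1,\\[2pt]
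\big(\operatorname*{ess\,sup}_{\bz\in\mathcal Z_k}\ell(\bz,\bx_{-k})-\ell(\bx)\big)^+&\text{if the decision is }H_0.
\end{cases}
\]
Otherwise put $r_k=0$. These variables are finite by (iii) and measurable by Fubini's theorem. Given $\bx_{-k}$, the event $\{k\in\cU,\ r_k\le u\}$ confines $\ell$ to a fixed interval of length $u$, up to a null set. This proves the second claim.

For the first, suppose that the decision is $H_1$, and fix $\epsilon>0$. For each $k$ with $r_k>0$, choose $\bz_k'\in\mathcal Z_k$ whose substitution for $\bz_k$ lowers $\ell$ by at least $r_k-\epsilon$. Each substitution by itself preserves the transcript and changes the data of cluster $k$ only. By (i), making all of them together also preserves the transcript. Private sensors of different clusters are nonadjacent, so $\ell$ has no cross terms between them, and the changes in $\ell$ add. By (iii), $\ell-\sum_kr_k+K\epsilon\ge\tau$. Let $\epsilon\to0$. The case of decision $H_0$ is symmetric.
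\end{IEEEproof}

Since $\Pr(r_k>u)\le\E r_k/u$, every set $\cK$ of clusters with private sensors satisfies, under either hypothesis,
\begin{equation}\label{converse}
\E|\cU\cap\cK|\le\sum_{k\in\cK}\E\Lambda_k(u)+\frac{\E|\ell-\tau|}u.
\end{equation}

\subsection{The Upper Bound}

Here $\tau=0$. Let $m=\lceil40B\rceil$, and note that $\min\{K,m\}\le40\Phi_4(K,B)$. If fewer than $m$ clusters have private sensors, then $\Gamma\le K\le K_0+40\Phi_4(K,B)$, and we are done. Otherwise, reserve $m$ such clusters.

We construct a law for $H_1$ by modifying independent standard normal observations. Call class $j\in\{1,2,3\}$ \emph{active} if $K_j>1+B$, and in that case put $s_j=\sqrt{B/K_j}<1$. Make the following change in each unreserved cluster of an active class.
\begin{itemize}
\item In class 1, give the sensor variance $1+s_1$.
\item In class 2, add $s_2w_k$ to the private observation $z_k$, where $w_k$ is one shared observation of the cluster.
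\item In class 3, give two private sensors variance $1+s_3$.
\end{itemize}
The resulting law is Markov with respect to $\cG$. By the chain rule, each modified cluster contributes at most $s_j^2/2$ to the Kullback--Leibler divergence in either direction. Both divergences are thus at most $3B/2$, and the Bhattacharyya distance is at most $3B/4$.

Now give one private sensor in each reserved cluster a common variance $\lambda\in[1,2]$. These sensors are independent of all the others. At $\lambda=2$, each adds $\frac12\ln(3/(2\sqrt2))>1/40$ to the Bhattacharyya distance. By continuity, some $\lambda$ makes the total exactly $B$. For $\lambda\in[1,2]$, the two divergences and the Bhattacharyya distance of one such sensor are all comparable to $(\lambda-1)^2$. Both total divergences are therefore at most $CB$, and Lemma \ref{gauss}(a) gives
\begin{equation}\label{meanmargin}
\E_i|\ell|\le C\sqrt{B(1+B)},\qquad i=0,1.
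\end{equation}

Fix either hypothesis. For a modified cluster $k$, the conditional law of $\ell$ given $\bx_{-k}$ is a translate of one of the following: in class 1, $a\chi_1^2$ with $a\ge s_1/4$; in class 2, a normal law with standard deviation $s_2|w_k|$; in class 3, an exponential law with mean at least $s_3/2$. For $0<y\le1$, it follows that
\begin{equation}\label{conc}
\E\Lambda_k(ys_j)\le\begin{cases}
2\sqrt y,&j=1,\\
\E\min\{1,y/|w_k|\}\le Cy\ln(2+1/y),&j=2,\\
2y,&j=3.
\end{cases}
\end{equation}
Let $\delta_j=\sqrt{(1+B)/K_j}\in[K_j^{-1/2},1)$. Apply (\ref{converse}) to the modified clusters of class $j$ with $u=ys_j$. By (\ref{meanmargin}), its last term is at most $CK_j\delta_j/y$. For $j=1,2,3$, choose respectively
\[
y=\delta_1^{2/3},\qquad y=\sqrt{\delta_2/\ln(2+K_2)},\qquad y=\sqrt{\delta_3}.
\]
The expected numbers of silent modified clusters are then at most
\[
C\Phi_6(K_1,B),\qquad C\Phi_4(K_2,B)\sqrt{\ln(2+K_2)},\qquad C\Phi_4(K_3,B).
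\]
An inactive class obeys the same bound, because then $K_j=\Phi_r(K_j,B)$. The reserved clusters and those of class 0 number at most $40\Phi_4(K,B)+K_0$. Adding these contributions proves the upper bound in (\ref{mm}).

\subsection{The Lower Bound}

Fix any $\bS$ with $B(\bS)=B$. It suffices to attain each of the three terms of $\Psi$ separately and then use the best of the three protocols. Theorem \ref{floor} gives $c\Phi_4(K,B)-1$.

To attain $K_0/2$, color the tree with edges $\{k,q(k)\}$ properly with two colors. A sensor in $\cC_j\cap\cC_k$ with $j<k$ lies in $\cS_k\subseteq\cC_{q(k)}$, so every shared sensor belongs to clusters of both colors. One color contains at least half of the class 0 clusters. Keep those clusters silent and let all others send their raw data. The FC then learns $\bx$.

To attain $c\Phi_6(K_1,B)-1$, we may assume that $K_1$ is large. We work under $H_1$ with the notation of Appendix \ref{appfloor}. Let every nonisolated CH first send $\ell_k$, and subtract these values from the threshold. If $D\ge\kappa K_1$, apply ordering to the isolated sensors. Case 1 of Appendix \ref{appfloor}, with $M=K_1$, shows that at least $\lfloor cK_1\rfloor$ transmissions are saved with probability at least $p/2$.

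Suppose instead that $D<\kappa K_1$. The statistic of an isolated sensor is its marginal LLR, which has the form $\ell_k=a_kz_k^2+b_k$. Subtract the known $b_k$ from the threshold as well, and apply ordering to the values $a_kz_k^2$. The margin is still $|\ell-\tau|$. At least $K_1/2$ isolated sensors have $\E\ell_k\le2D/K_1<1/32$. By (\ref{var}), these satisfy
\[
|a_k|z_k^2\le2\sqrt{D/K_1}\;g_k^2,
\]
where the standardized observations $g_k$ are independent standard normal variables.

Put $t=\frac14((1+D)/K_1)^{1/6}\le\frac14$. Then $\Pr(|g_k|\le t)\ge t/2$ and $tK_1\ge K_1^{5/6}/4$. For large $K_1$, Chebyshev's inequality shows that, with probability at least $1-p/2$, at least $tK_1/8$ of these sensors have $|g_k|\le t$. For $n=\lfloor tK_1/16\rfloor$, any $2n$ of their magnitudes sum to at most
\[
\tfrac14t^3\sqrt{DK_1}=\sqrt{D(1+D)}/256<\Delta.
\]
By (\ref{margin}) and Lemma \ref{det}, at least $n=\lfloor\Phi_6(K_1,D)/64\rfloor$ transmissions are saved with probability at least $p/2$. Since $D\ge B$, the proof is complete.

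\section{Proof of Theorem \ref{exact}}\label{appexact}

Each correlated triple has eigenvalues $1+2\rho,1-\rho,1-\rho$, so (\ref{Bdef}) gives $B=K(3\rho^2/8+O(\rho^3))\to b$. All separator LLRs vanish. Fix either hypothesis. The $\ell_k$ are independent, and each is distributed as
\[
\rho(ag^2-a'\xi)+\tfrac32\rho^2+O(\rho^3),
\]
where $g$ is standard normal, $\xi$ is an independent exponential variable of mean one, and the remainder is deterministic. Under $H_1$, $a=a'=1$. Under $H_0$, $a=1/(1+2\rho)$ and $a'=1/(1-\rho)$.

The mean of $\ell_k$ is $\pm\frac32\rho^2+O(\rho^3)$, its variance is $3\rho^2+O(\rho^3)$, and $\E\ell_k^4=O(K^{-2})$. Thus $\E\ell^2$ is bounded and $\max_k|\ell_k|\to0$ in probability. By Lyapunov's theorem, $\ell$ converges in law to $W\sim\mathcal N(\pm4b,8b)$.

The density of $ag^2-a'\xi$ is
\[
f(y)=\frac1{a'}\E\big[e^{(y-ag^2)/a'}\mathbf 1\{ag^2\ge y\}\big].
\]
It is jointly continuous in $(y,a,a')$ and increasing for $y\le0$. It is decreasing for $y>0$, because the density of $ag^2$ is decreasing there. Also, $f(0)\to\E e^{-g^2}=1/\sqrt3$. The maximum $F$ of the density of $\ell_k$ therefore satisfies
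\[
F\sim\frac1{\sqrt3\,\rho}=\sqrt{\frac K{8b}},
\]
and that density is $(1+o(1))F$ uniformly on $[-u,u]$ whenever $u=o(\rho)$. Since $|W|$ has the law of $\sqrt{8b}\,|Z+\sqrt{2b}|$, the right side of (\ref{constant}) multiplied by $K^{3/4}$ is asymptotic to $\sqrt{2KF}\,\E\sqrt{|W|}$.

\emph{Lower bound for ordering.} Fix $y>0$ and let $u=y/\sqrt{2KF}=o(\rho)$. Let $M$ be the number of statistics in $[-u,u]$, and let $R$ be their sum. The count $M$ is binomial with mean $(1+o(1))2KFu\to\infty$. Hence $M/\sqrt{2KF}\to y$ and $Mu\to y^2$ in probability. Moreover, $\E R=o(KFu^2)=o(1)$ and $\operatorname{Var}R\le Ku^2\to0$.

Just after the first of these $M$ statistics arrives, the received sum differs from $\ell$ by at most $|R|+u$, and the right side of (\ref{stop}) is at most $Mu$. Thus $n_s\ge M-1$ whenever $|\ell|>Mu+|R|+u$. For $0<y'<y$, this gives
\[
\liminf_{K\to\infty}\Pr\big(n_s>y'\sqrt{2KF}\big)\ge\Pr(|W|>y^2).
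\]
Let $y\downarrow y'$, integrate over $y'$, and apply Fatou's lemma to obtain
\begin{equation}\label{liminf}
\liminf_{K\to\infty}\frac{\E n_s}{\sqrt{2KF}}\ge\E\sqrt{|W|}.
\end{equation}

\emph{Upper bound for every protocol.} Here $\Lambda_k(u)\le Fu$. With $\theta_k=\Pr(k\in\cU\mid\bx_{-k})$, Lemma \ref{slack} gives
\[
\E[r_k\mid\bx_{-k}]\ge\int_0^\infty(\theta_k-Fu)^+\,du=\frac{\theta_k^2}{2F}.
\]
Fix $\epsilon>0$ and put $v_k=\sqrt{2(|\ell-\ell_k|+\epsilon)/(KF)}$, which is a function of $\bx_{-k}$. By the arithmetic--geometric mean inequality,
\[
\theta_k\le\frac{\theta_k^2}{2Fv_k}+\frac{Fv_k}2\le\E\Big[\frac{r_k}{v_k}\,\Big|\,\bx_{-k}\Big]+\frac{Fv_k}2.
\]
Summing over $k$ and using $\sum_kr_k\le|\ell|$ gives
\begin{equation}\label{limsup}
\E n_s\le\sqrt{\frac{KF}2}\left(\E\frac{|\ell|}{\min_k\sqrt{|\ell-\ell_k|+\epsilon}}+\E\sqrt{|\ell-\ell_1|+\epsilon}\right).
\end{equation}
The right side does not depend on the protocol. The fraction is at most $\sqrt{|\ell|}$ when $\max_k|\ell_k|\le\epsilon$. On the complementary event, whose probability tends to zero, it is at most $|\ell|/\sqrt\epsilon$. Since $\E\ell^2$ is bounded, the upper limit of the expression in parentheses is at most $\E\sqrt{|W|}+\E\sqrt{|W|+\epsilon}$. Letting $\epsilon\to0$ matches (\ref{liminf}). Averaging over the two hypotheses proves (\ref{constant}).

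\begin{thebibliography}{13}

\bibitem{BS}
R.~S. Blum and B.~M. Sadler, ``Energy efficient signal detection in sensor networks using ordered transmissions,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~7, pp. 3229--3235, 2008.

\bibitem{Zhang}
J.~Zhang, Z.~Chen, R.~S. Blum, X.~Lu, and W.~Xu, ``Ordering for reduced transmission energy detection in sensor networks testing a shift in the mean of a Gaussian graphical model,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~8, pp. 2178--2189, 2017.

\bibitem{CBSZ}
Y.~Chen, R.~S. Blum, B.~M. Sadler, and J.~Zhang, ``Testing the structure of a Gaussian graphical model with reduced transmissions in a distributed setting,'' arXiv:1905.01376, 2019.

\bibitem{CBS}
Y.~Chen, R.~S. Blum, and B.~M. Sadler, ``Ordering for communication-efficient quickest change detection in a decomposable graphical model,'' arXiv:2008.03871, 2020.

\bibitem{Rawas}
Z.~N. Rawas, Q.~He, and R.~S. Blum, ``Energy-efficient noncoherent signal detection for networked sensors using ordered transmissions,'' in \emph{Proc. Conf. Information Sciences and Systems}, 2011.

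\bibitem{SM}
S.~Sen~Gupta and N.~B. Mehta, ``Correlation-aware ordered transmissions scheme for energy-efficient detection,'' in \emph{Proc. IEEE Int. Conf. Communications}, 2020.

\bibitem{AM}
S.~Adhikary and N.~B. Mehta, ``Improving energy-efficiency using successively reordered transmissions and feedback,'' in \emph{Proc. IEEE Global Communications Conf.}, 2021.

\bibitem{Braca}
P.~Braca, S.~Marano, and V.~Matta, ``Asymptotic properties of one-bit distributed detection with ordered transmissions,'' arXiv:1103.5142, 2011.

\bibitem{Lauritzen}
S.~L. Lauritzen, \emph{Graphical Models}. Clarendon Press, 1996.

\bibitem{Kailath}
T.~Kailath, ``The divergence and Bhattacharyya distance measures in signal selection,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, no.~1, pp. 52--60, 1967.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

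\bibitem{KSSS}
M.~Kwan, A.~Sah, L.~Sauermann, and M.~Sawhney, ``Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture,'' arXiv:2208.02874, 2022.

\bibitem{Pisier}
G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol.~1206. Springer, 1986, pp. 167--241.

\end{thebibliography}

\end{document}
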